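# Robust Multi-Stream Multicasting for Spectrum Sharing: A Polynomial-Time Solution under Spectral-Norm Channel Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the transmit covariance that maximizes the worst-case rate of a secondary multicast transmission in a multiple-input multiple-output (MIMO) cognitive radio network, under a power budget and robust interference constraints. Even evaluating the worst-case rate is a non-convex problem. We prove that if the error of each secondary link is bounded in a weighted spectral norm, the design problem can be solved to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$, for any numbers of antennas and users. The main step computes the worst-case rate $C$ of a given covariance with $O(1+C+\log(1/\delta))$ convex subproblems. If the spectral norm is replaced by a Schatten $p$-norm with fixed rational $p\in[1,\infty)$, such as the Frobenius norm, the same task (with $\delta$ given in binary) is NP-hard, already for one secondary receiver. Finally, we show that the spectral-norm optimum remains the compound capacity when the errors are memoryless nonlinear maps that obey the same Lipschitz bound and are unknown to all terminals.**

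***Index Terms*—Robust multicasting, MIMO cognitive radio networks, compound capacity, imperfect channel state information, hidden convexity, computational complexity.**

## I. Introduction

A secondary transmitter in a cognitive radio (CR) network has to serve its own receivers and protect the primary ones, and it knows neither set of channels exactly. Huang, Li, Ma and Zhang [1] treat this problem for the multicasting of one stream to multi-antenna receivers, following [2], [3]. They obtain the worst-case signal-to-noise ratio (SNR) of a beam in closed form, and remark that it is the same for Frobenius-norm and spectral-norm errors. The resulting beamforming problem is NP-hard in general, and they solve it globally for at most three users.

In this paper we ask for the best robust performance of the network when any number of streams may be sent. The variable is then a covariance matrix, and the worst-case SNR is replaced by the minimum of a log-determinant over the channel errors [4]. This minimum is concave in the covariance. The difficulty is to compute it, since the log-determinant is not convex in the error.

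Earlier work avoids this difficulty in one of three ways. The first is symmetry. For one receiver, an unweighted spectral-norm ball and a unitarily invariant power constraint, Loyka and Charalambous [5], [6] and Sun, Koksal and Shroff [7] show that the optimal covariance and the worst error are aligned with the nominal channel, so that the problem splits into scalar channels. A second receiver or an interference constraint generally destroys this alignment. The second way is to replace the rate by the total received power, which is convex in the error [8]; the S-lemma relaxation in [1] is of this type. The third is to optimize a lower bound derived from the weighted mean square error [9]. We know of no earlier polynomial-time method that evaluates the worst-case rate of a general covariance, even for one receiver.

We show that the complexity is decided by the choice of norm, which is immaterial for a single beam. For weighted spectral-norm errors, we give an algorithm for the worst-case rate that converges globally, with a contraction factor of $3/4$ for all dimensions and data. Consequently, the robust CR multicast problem is solvable in polynomial time for any numbers of secondary and primary users. For every Schatten norm with a finite rational exponent, computing the optimum to a prescribed number of bits is NP-hard.

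The algorithm also yields a dual certificate that remains valid for nonlinear errors. We use it to show that memoryless Lipschitz distortions, which can model amplifier compression or I/Q imbalance, cost no more capacity than linear errors of the same gain. This parallels the fact that the complex stability radius of a linear system also protects it against nonlinear perturbations [10].

Section II formulates the problem, and Section III develops the algorithm. Section IV treats the other norms and the nonlinear errors. Section V concludes, and the longer proofs are in the Appendix.

## II. System Model and Problem Formulation

We write $\|\cdot\|$ for the spectral norm (the Euclidean norm for vectors), $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{He}(Y)=(Y+Y^H)/2$. A *contraction* is a matrix of spectral norm at most one. Logarithms are natural.

An $N$-antenna transmitter sends a common message to $M$ secondary receivers. Receiver $m$ has $N_m$ antennas and observes

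$$y_m=(H_m+L_m\Delta_mR_m)^Hx+z_m,\qquad \|\Delta_m\|\le 1, \tag{1}$$

where $z_m\sim\mathcal{CN}(0,I)$ and $H_m\in\mathbb C^{N\times N_m}$ is the nominal channel. The weights $L_m,R_m$ are arbitrary complex matrices of compatible sizes. The choice $L_m=\epsilon_mI$, $R_m=I$ gives a ball of radius $\epsilon_m$. The worst-case rate of a transmit covariance $W\succeq0$ is

$$C_m(W)=\min_{\|\Delta\|\le1}\log\det\!\big(I+(H_m+L_m\Delta R_m)^HW(H_m+L_m\Delta R_m)\big). \tag{2}$$

There are $K$ primary users with nominal channels $G_k$. As in [1], the worst-case interference at user $k$ is

$$J_k(W)=\max_{\|\Delta'\|_F\le\epsilon_k'}\operatorname{tr}\big((G_k+\Delta')^HW(G_k+\Delta')\big).$$

This function is convex. It is the value of a trust-region problem, so it can be evaluated in polynomial time to any number of bits. Given $P,\eta_1,\dots,\eta_K>0$, let

$$\mathcal W=\{W\succeq0:\ \operatorname{tr}W\le P,\ J_k(W)\le\eta_k,\ k=1,\dots,K\}.$$

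For rate targets $r_m\ge0$, the design problem is

$$\underset{W\in\mathcal W}{\text{maximize}}\quad \min_{1\le m\le M}\big(C_m(W)-r_m\big). \tag{3}$$

When all $r_m=0$, its value is the compound multicast capacity, denoted by $C^\star$. In general, the least $P$ for which the value is nonnegative is the least power that meets the targets. With $W=ww^H$, unweighted balls and $r_m=\log(1+\tau_m)$, this is the power minimization problem of [1] with unit noise variances.

Allowing several streams can change the outcome completely. Take $N=M\ge2$, single-antenna receivers with orthonormal channels, a common radius $\epsilon\in[M^{-1/2},1)$, and no primary users. Every beam then has worst-case SNR zero at some receiver. The covariance $(P/M)I$ guarantees the rate $\log(1+P(1-\epsilon)^2/M)$.

## III. An Efficient Algorithm for the Robust Multicast Problem

We first fix $W$ and one receiver, drop the index $m$, and write $n=N_m$ and $C=C_m(W)$. Put

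$$A=\begin{bmatrix}I_n\\ W^{1/2}H\end{bmatrix},\qquad F=\begin{bmatrix}0\\ W^{1/2}L\end{bmatrix},\qquad X(\Delta)=A+F\Delta R .$$

Then $C$ is the minimum of $f(\Delta)=\log\det\big(X(\Delta)^HX(\Delta)\big)$ over all contractions.

### A. A closed-form lower bound on the worst-case rate

For $B\in\mathbb C^{(n+N)\times n}$ of full column rank, define

$$d(B)=\min_{\|\Delta\|\le1}\log|\det B^HX(\Delta)|^2-\log\det B^HB. \tag{4}$$

This quantity depends only on the column space of $B$. Since $X^HB(B^HB)^{-1}B^HX\preceq X^HX$, we have $d(B)\le C$.

When $\Phi=B^HA$ is invertible, set

$$S=R\Phi^{-1}B^HF,\qquad \Lambda=(SS^H)^{1/2}.$$

A singular value decomposition gives a contraction $V$ with $S=\Lambda V^H$ and $SV=\Lambda$. We call this the polar decomposition of $S$.

*Lemma 3.1:* If $\Phi$ is invertible and $\|S\|<1$, then

$$d(B)=\log|\det\Phi|^2+2\log\det(I-\Lambda)-\log\det B^HB. \tag{5}$$

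Otherwise $d(B)=-\infty$.

*Proof:* See Appendix A. ■

### B. A comparison lemma for determinants

A *matrix ball* is a set of the form $\{Z_0+E_1\Xi E_2:\|\Xi\|\le1\}$, where $E_1,E_2$ may be singular or rectangular. It is classical that linear fractional maps send matrix balls to matrix balls [11]. We need the following explicit case. For $\|S\|<1$, let

$$\mathcal K_S=\{\Delta(I+S\Delta)^{-1}:\|\Delta\|\le1\}.$$

If $\Theta=\Delta(I+S\Delta)^{-1}$, then $I-S\Theta=(I+S\Delta)^{-1}$ and $\Delta=\Theta(I-S\Theta)^{-1}$. Hence $\Theta\in\mathcal K_S$ if and only if $\Theta^H\Theta\preceq(I-S\Theta)^H(I-S\Theta)$. (This inequality forces $I-S\Theta$ to be invertible.) Completing the square gives

$$\mathcal K_S=\big\{-(I-S^HS)^{-1}S^H+(I-S^HS)^{-1/2}\,\Xi\,(I-SS^H)^{-1/2}:\|\Xi\|\le1\big\}. \tag{6}$$

The next lemma turns a linear inequality on a matrix ball into an inequality between determinants on the whole ball. It is the source of the hidden convexity in (2).

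*Lemma 3.2:* Let $\mathcal K$ be a matrix ball containing $0$. Suppose that, for all $Z\in\mathcal K$, the matrix $I+\Gamma_2Z$ is invertible and $\operatorname{Re}\operatorname{tr}\Gamma_1Z\ge\operatorname{Re}\operatorname{tr}\Gamma_2Z$. Then

$$|\det(I+\Gamma_1Z)|\ge|\det(I+\Gamma_2Z)|\qquad\text{for all }Z\in\mathcal K .$$

*Proof:* See Appendix B. ■

### C. An ascent algorithm for the worst-case rate

Let $B^HB=I$ and $d(B)>-\infty$. Define

$$\hat F=(I-A\Phi^{-1}B^H)F,\qquad \hat R=R\Phi^{-1},\qquad T(\Theta)=A\Phi^{-1}-B+\hat F\Theta\hat R,$$

and consider the subproblem

$$\underset{\Theta\in\mathcal K_S}{\text{minimize}}\quad \mu(\Theta)=2\operatorname{tr}\Lambda+2\operatorname{Re}\operatorname{tr}\big((I-\Lambda)S\Theta\big)+\|T(\Theta)\|_F^2. \tag{7}$$

By (6), this is a convex quadratic program with one spectral-norm constraint, and hence a semidefinite program. Let $\Theta_\star$ be a minimizer, and put $\mu_\star=\mu(\Theta_\star)$ and $T_\star=T(\Theta_\star)$. A small value of (7) certifies that $B$ is nearly optimal, and any positive value gives a better $B$.

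*Proposition 3.3:* We have $\mu_\star\ge0$, and the following hold.

1) If $\mu_\star<1$, the contraction $\Delta_\star=\Theta_\star(I-S\Theta_\star)^{-1}$ satisfies
$$f(\Delta_\star)\le d(B)-\log(1-\mu_\star).$$

2) With $\beta=1/(2+\mu_\star)$, the matrix
$$B^+=B(I-\beta T_\star^HT_\star)+\beta T_\star \tag{8}$$
satisfies $(B^+)^HB^+\succeq4\beta^2I$ and $d(B^+)\ge d(B)+0.3\min\{\mu_\star,1\}$.

*Proof:* See Appendix C. ■

---

**Algorithm 1** Worst-case rate of a given covariance

**Input:** $H,L,R,W$, and $\delta\in(0,1]$.

**Output:** a contraction $\Delta_\star$ and a matrix $B$ with $d(B)\le C\le f(\Delta_\star)\le d(B)+\delta$.

1. Set $B=[\,I_n\ \ 0\,]^T$.
2. Solve (7).
3. If $\mu_\star\le\delta/2$, return $\Delta_\star$ and $B$.
4. Replace $B$ by an orthonormal basis of the column space of (8), and go to step 2.

---

*Theorem 3.4:* Algorithm 1 is correct and solves at most $2+3.5\,(C+\log(7/\delta))$ subproblems. Its iterates $B_j$ satisfy

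$$e^{C-d(B_j)}-1\le(3/4)^j\,(e^C-1). \tag{9}$$

Moreover, $C=\max_Bd(B)$.

*Proof:* Correctness follows from part 1) of Proposition 3.3, because $-\log(1-\delta/2)\le\delta$.

Let $g_j=C-d(B_j)\ge0$. The initial matrix has $S=0$ and $d(B_0)=0$, so $g_0=C$. Part 1) gives $\min\{\mu_\star,1\}\ge u_j:=1-e^{-g_j}$. Since $e^{-0.3u}\le1-u/4$ on $[0,1]$, part 2) yields

$$e^{g_{j+1}}\le e^{g_j}(1-u_j/4)=e^{g_j}-(e^{g_j}-1)/4 .$$

This proves (9).

If $j\ge3.5(C+\log(7/\delta))$, then $g_j\le\delta/7$. Part 2) also gives $0.3\min\{\mu_\star,1\}\le g_j$, so the test in step 3 succeeds.

Finally, omit the stopping test. Then $d(B_j)\to C$. Since $d$ is upper semicontinuous, any limit point of the orthonormal matrices $B_j$ attains $C$. ■

Thus the maximum of the closed-form expression (5) is the exact worst-case rate. This is a multi-stream counterpart of the SNR formula in [1, Lemma 3.1]. Note that $C\le f(0)$ grows only logarithmically with the transmit power.

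### D. Solving the design problem

*Theorem 3.5:* There is a deterministic algorithm that, given rational data for (3) and a rational $\delta\in(0,1]$, returns $W\in\mathcal W$ whose objective value is within $\delta$ of the optimum, together with this value to accuracy $\delta$. Its running time is polynomial in the input length and $\log(1/\delta)$. The numbers $N,M,K$ and $N_m$ are part of the input.

*Proof:* See Appendix D. ■

The power and interference constraints are met exactly. No relation is assumed among the channels and weights of the different users.

## IV. Other Error Models

### A. Schatten-norm errors

Let $\|\cdot\|_p$ be the $\ell_p$ norm of the singular values, and define

$$C^{(p)}(W)=\min_{\|\Delta\|_p\le\epsilon}\log\det\big(I+(H+\Delta)^HW(H+\Delta)\big).$$

The case $p=2$ is the Frobenius model of [1], and $p=\infty$ is covered by Section III. If $W$ has rank one, the worst spectral-norm error can be taken to have rank one, and $C^{(p)}(W)$ does not depend on $p$. With several streams the situation is different.

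*Theorem 4.1:* Fix a rational $p\in[1,\infty)$. Given rational data and a tolerance $\delta$ in binary, it is NP-hard to compute either of the following to within $\delta$:

1) $C^{(p)}(W)$, even for diagonal $H$ and $W$;

2) $\max_{W\in\mathcal W}C^{(p)}(W)$, even when the primary users have one antenna each and their channels are known exactly.

*Proof:* See Appendix E. ■

The reduction uses a tolerance with polynomially many bits. It excludes an analogue of Theorem 3.5 unless P = NP, but it does not exclude algorithms that are polynomial in $1/\delta$.

### B. Nonlinear errors

We now enlarge the class (1) to

$$y_m=H_m^Hx+R_m^H\varphi_m(L_m^Hx)+z_m, \tag{10}$$

where $\varphi_m$ is any map with $\varphi_m(0)=0$ and $\|\varphi_m(u)-\varphi_m(v)\|\le\|u-v\|$. Model (1) is the case $\varphi_m(u)=\Delta_m^Hu$. The same map acts at every channel use, the noise is independent over time, and no terminal knows the maps.

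A code is admissible if the average of $xx^H$ over codewords and time lies in $\mathcal W$. A rate is achievable if there are admissible codes of that rate whose average error probability tends to zero at every receiver, uniformly over the maps.

*Theorem 4.2:* The supremum of the achievable rates for (10) is $C^\star=\max_{W\in\mathcal W}\min_mC_m(W)$. In particular, it is computable in polynomial time in the sense of Theorem 3.5.

*Proof:* See Appendix F. ■

## V. Conclusion

Under weighted spectral-norm errors, the robust multi-stream CR multicast problem can be solved globally in polynomial time, and its capacity is unchanged by memoryless nonlinear errors of the same gain. Under Schatten norms with a finite rational exponent, high-accuracy solution is NP-hard. The outer optimization in Theorem 3.5 uses the ellipsoid method, and we make no claim about its practical speed. It remains open whether (2) has a single semidefinite representation of polynomial size, and whether the method extends to several multicast groups, where the same error affects both signal and interference.

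## Appendix

We repeatedly use $\det(I+UV)=\det(I+VU)$ and the Ostrowski–Taussky inequality [12, Sec. 7.8]:

$$|\det Y|\ge\det\mathrm{He}(Y)\qquad\text{if }\mathrm{He}(Y)\succ0. \tag{11}$$

### A. Proof of Lemma 3.1

If $\Phi$ is singular, take $\Delta=0$. Otherwise,

$$\det B^HX(\Delta)=\det\Phi\,\det(I+S\Delta).$$

If $\|S\|\ge1$, this vanishes at $\Delta=-V/\|S\|$. If $\|S\|<1$, then for every contraction $\Delta$,

$$|\det(I+S\Delta)|=|\det(I+\Lambda^{1/2}V^H\Delta\Lambda^{1/2})|\ge\det(I-\Lambda). \tag{12}$$

Indeed, the middle matrix has Hermitian part $\succeq I-\Lambda$, so (11) applies. Equality holds at $\Delta=-V$. ■

### B. Proof of Lemma 3.2

*Step 1: the case $\Gamma_2=0$.* Since $0\in\mathcal K$, we can write $\mathcal K=\{E_1(\Xi-\Xi_0)E_2:\|\Xi\|\le1\}$ with $\|\Xi_0\|\le1$. Let $E_2\Gamma_1E_1=\Lambda_1V_1^H$ be the polar decomposition. The hypothesis at $\Xi=-V_1$ gives

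$$\operatorname{Re}\operatorname{tr}(\Lambda_1V_1^H\Xi_0)\le-\operatorname{tr}\Lambda_1 .$$

The positive semidefinite matrix $\Lambda_1+\mathrm{He}(\Lambda_1^{1/2}V_1^H\Xi_0\Lambda_1^{1/2})$ therefore has nonpositive trace, so it is zero. Consequently, for every contraction $\Xi$,

$$\mathrm{He}\big(I+\Lambda_1^{1/2}V_1^H(\Xi-\Xi_0)\Lambda_1^{1/2}\big)\succeq I-\Lambda_1+\Lambda_1=I.$$

The matrix in parentheses has determinant $\det(I+\Gamma_1Z)$, where $Z=E_1(\Xi-\Xi_0)E_2$. By (11), its modulus is at least one.

*Step 2: the set $\mathcal K'=\{Z(I+\Gamma_2Z)^{-1}:Z\in\mathcal K\}$ is a matrix ball.* Write $Z=Z_0+E_1\Xi E_2$, and put $S'=E_2(I+\Gamma_2Z_0)^{-1}\Gamma_2E_1$. We have

$$\det(I+\Gamma_2Z)=\det(I+\Gamma_2Z_0)\det(I+S'\Xi)\ne0$$

for all contractions $\Xi$. As in Appendix A, this implies $\|S'\|<1$. Moreover,

$$\begin{aligned}Z(I+\Gamma_2Z)^{-1}-Z_0(I+\Gamma_2Z_0)^{-1}&=(I+Z_0\Gamma_2)^{-1}(Z-Z_0)(I+\Gamma_2Z)^{-1}\\&=(I+Z_0\Gamma_2)^{-1}E_1\;\Xi(I+S'\Xi)^{-1}\;E_2(I+\Gamma_2Z_0)^{-1}.\end{aligned}$$

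The claim follows from (6).

*Step 3.* Let $Z'\in\mathcal K'$ and $0<t\le1$. The set $\mathcal K'$ is convex and contains $0$, so $tZ'\in\mathcal K'$. Its preimage $tZ'(I-t\Gamma_2Z')^{-1}$ lies in $\mathcal K$. Apply the hypothesis to this preimage, divide by $t$, and let $t\to0$. This gives $\operatorname{Re}\operatorname{tr}(\Gamma_1-\Gamma_2)Z'\ge0$ on $\mathcal K'$.

By Step 1, $|\det(I+(\Gamma_1-\Gamma_2)Z')|\ge1$. For $Z'=Z(I+\Gamma_2Z)^{-1}$, we have

$$I+(\Gamma_1-\Gamma_2)Z'=(I+\Gamma_1Z)(I+\Gamma_2Z)^{-1},$$

which completes the proof. ■

### C. Proof of Proposition 3.3

Let $\Delta$ be a contraction, and put $\Theta=\Delta(I+S\Delta)^{-1}$, $X=X(\Delta)$ and $T=T(\Theta)$.

*Preliminary identities.* We have

$$X=(A\Phi^{-1}+F\Delta\hat R)\Phi,\qquad B^HX=(I+B^HF\Delta\hat R)\Phi,\qquad \hat RB^HF=S .$$

It follows that

$$X(B^HX)^{-1}=A\Phi^{-1}+\hat F\Delta\hat R(I+B^HF\Delta\hat R)^{-1}=B+T,\qquad B^HT=0. \tag{13}$$

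Put $Q=(\Lambda(I-\Lambda))^{1/2}$ and define

$$Y=\Lambda+QV^H\Theta Q,\qquad a=\operatorname{Re}\operatorname{tr}Y .$$

Since $Q^2V^H=(I-\Lambda)S$, we have $\mu(\Theta)=2a+\|T\|_F^2$.

The inverse of $I+\Lambda^{1/2}V^H\Delta\Lambda^{1/2}$ is $I-\Lambda^{1/2}V^H\Theta\Lambda^{1/2}$. Hence

$$(I-Y)^{-1}=(I-\Lambda)^{-1/2}\big(I+\Lambda^{1/2}V^H\Delta\Lambda^{1/2}\big)(I-\Lambda)^{-1/2}. \tag{14}$$

Taking determinants and using (5), we obtain

$$\log|\det B^HX|^2=d(B)-\log|\det(I-Y)|^2. \tag{15}$$

The Hermitian part of (14) is $\succeq I$. Multiplying by $(I-Y)^H$ on the left and by $I-Y$ on the right gives $(I-Y)^H(I-Y)\preceq I-\mathrm{He}(Y)$. Equivalently, $Y^HY\preceq\mathrm{He}(Y)$. Thus

$$0\preceq\mathrm{He}(Y)\preceq I,\qquad I-2\,\mathrm{He}(Y)\preceq(I-Y)^H(I-Y)\preceq I-\mathrm{He}(Y). \tag{16}$$

In particular, $a\ge0$ and $\mu(\Theta)\ge0$.

*Part 1).* By (13) and (15),

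$$f(\Delta)=d(B)-\log|\det(I-Y)|^2+\log\det(I+T^HT).$$

Suppose that $\mu(\Theta)<1$. By (16),

$$|\det(I-Y)|^2\ge\det(I-2\,\mathrm{He}(Y))\ge1-2a .$$

Also, $\log\det(I+T^HT)\le\|T\|_F^2\le-\log(1-\|T\|_F^2)$. Since $(1-2a)(1-\|T\|_F^2)\ge1-\mu(\Theta)$, taking $\Theta=\Theta_\star$ proves the claim.

*Part 2).* Let $Y_\star,a_\star$ correspond to $\Theta_\star$. Put

$$Z=\Theta-\Theta_\star,\qquad\Gamma_1=\beta\hat RT_\star^H\hat F,\qquad\Gamma_2=-\beta(I-\Lambda)S .$$

The optimality condition for (7) says that $\operatorname{Re}\operatorname{tr}(\Gamma_1-\Gamma_2)Z\ge0$ on the matrix ball $\mathcal K_S-\Theta_\star$.

We have $\det(I+\Gamma_2Z)=\det(I-\beta Y+\beta Y_\star)$. Since $\beta\le1/2$, inequalities (11) and (16) give

$$\begin{aligned}|\det(I+\Gamma_2Z)|&\ge\det\big(I-\beta\,\mathrm{He}(Y)+\beta\,\mathrm{He}(Y_\star)\big)\\&\ge(1+\beta a_\star)\det\big(I-\beta\,\mathrm{He}(Y)\big)\\&\ge(1+\beta a_\star)\,|\det(I-Y)|>0 .\end{aligned} \tag{17}$$

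The second line uses $\det(D_1+D_2)\ge(1+\operatorname{tr}D_2)\det D_1$, which holds for $0\prec D_1\preceq I$ and $D_2\succeq0$. The third uses $(1-\beta y)^2\ge1-y$ on $[0,1]$ and the last inequality in (16). Lemma 3.2 therefore applies.

By (8) and (13),

$$(B^+)^HX=\big(I+\beta T_\star^H(T-T_\star)\big)B^HX .$$

The first factor has determinant $\det(I+\Gamma_1Z)$. Combining Lemma 3.2 with (15) and (17), we find that for every contraction $\Delta$,

$$\log|\det(B^+)^HX|^2\ge d(B)+2\log(1+\beta a_\star). \tag{18}$$

It remains to bound the normalization in (4). The eigenvalues of $(B^+)^HB^+$ are $(1-\beta\omega)^2+\beta^2\omega$, where $\omega\in[0,\mu_\star]$ runs over the eigenvalues of $T_\star^HT_\star$. They are at least $4\beta^2$. They are also at most $1-\beta\omega$, because $\beta(1+\omega)\le1$. Hence $-\log\det\big((B^+)^HB^+\big)\ge\beta\|T_\star\|_F^2$, and (18) yields

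$$d(B^+)-d(B)\ge2\log(1+\beta a_\star)+\beta\|T_\star\|_F^2\ge2\log\Big(1+\frac{\mu_\star}{4+2\mu_\star}\Big).$$

The last expression is concave and increasing in $\mu_\star$. It vanishes at $0$ and equals $2\log(7/6)>0.3$ at $1$. ■

### D. Proof of Theorem 3.5

Call a quantity *moderate* if its magnitude is at most $2^{\mathrm{poly}(\ell)}$, where $\ell$ is the input length plus $\log(1/\delta)$. Each $C_m$ is a minimum of concave functions. It is therefore concave, and it has a moderate Lipschitz constant on the positive semidefinite cone.

*Evaluating $C_m(W)$ in finite precision.* By Lipschitz continuity, we may replace $W^{1/2}$ by a rational approximation. We store the column space of $B$ as a rational, nearly orthonormal matrix of fixed polynomial precision, and we maintain $d(B)\ge0$.

By (5), this invariant gives $|\det\Phi|\det(I-\Lambda)\ge1$. Since $\|\Phi\|$ is moderate, so are $\|\Phi^{-1}\|$ and $\|(I-\Lambda)^{-1}\|$. In the variable $\Xi$ of (6), problem (7) thus has moderate coefficients. They are obtained by products, inverses and positive semidefinite square roots, and can be computed in polynomial time to any number of bits.

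For any $\zeta>0$, the ellipsoid method [13] finds a feasible $\Theta$ with $\mu(\Theta)\le\mu_\star+\zeta$ in time polynomial in $\ell$ and $\log(1/\zeta)$. The optimality condition for (7) gives

$$\|T(\Theta)-T_\star\|_F^2\le\mu(\Theta)-\mu_\star\le\zeta .$$

Take $\zeta$ much smaller than $\delta$, and stop if the computed value is at most $\delta/3$. In that case $\mu_\star\le\delta/2$, and $d(B)$ is within $\delta$ of $C_m(W)$.

Otherwise $\mu_\star\ge\delta/4$, and we can compute (8) with an error that is a moderate multiple of $\sqrt\zeta$. Since $(B^+)^HB^+\succeq4\beta^2I$ and $1/\beta$ is moderate, (4) shows that $e^{d}$ has a moderate Lipschitz constant in a neighborhood of $B^+$ whose radius has a moderate inverse. Also, $e^{d(B^+)}\ge1$.

A polynomial value of $\log(1/\zeta)$ therefore ensures that the computed step, including orthonormalization and rounding, keeps nine tenths of the gain $0.3\min\{\mu_\star,1\}$. The iteration bound of Theorem 3.4 then holds with different constants. It is polynomial in $\ell$, because $C\le f(0)$.

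*Optimizing over $W$.* Let $v(W)$ be the objective of (3), and put $\bar r=\max_mr_m$. The set

$$\mathcal S=\{(W,s):W\in\mathcal W,\ -\bar r-2\le s\le v(W)\}$$

is compact and convex, with moderate diameter. Since $P$ and the $\eta_k$ are positive and $v\ge-\bar r$, it contains a ball around $(\gamma I,-\bar r-1)$ for a suitable $\gamma>0$. The radius of this ball and the slacks of the constraints at its center have moderate inverses.

We can test $W\succeq0$ exactly and evaluate $J_k$ and $v$ to any number of bits. A point that satisfies the remaining constraints up to a small error enters $\mathcal S$ after a proportionally small move toward the center. We thus have a polynomial-time weak membership oracle for $\mathcal S$.

For a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership [13, Sec. 4.3]. We maximize $s$ in this way, with a tolerance whose inverse is moderate. A final small move toward the center gives an exactly feasible, $\delta$-optimal point. ■

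### E. Proof of Theorem 4.1

The following form of PARTITION is NP-complete [14, Problem SP12]. Given positive integers $a_1,\dots,a_{2\nu}$ with even sum $\alpha=2t$, decide whether some index set $\mathcal I$ of size $\nu$ has $a(\mathcal I):=\sum_{i\in\mathcal I}a_i=t$.

Constants in $O(\cdot)$ below depend only on $p$. Set

$$\theta=\frac1{24\alpha},\qquad c=\frac1{2p(\nu+1)} .$$

Let $\kappa>0$ be a rational number small enough for the estimates below; an inverse polynomial in $\nu\alpha$ suffices. Let $b$ be the least integer such that

$$\xi:=e^{(1-b)/2}c^{-\nu}\le\kappa\theta/\nu .$$

Then $b$ is polynomial in the input length. With $N=2\nu$ and $D=\operatorname{diag}(a_i)$, define

$$H=I+\kappa D,\qquad W=\operatorname{diag}(e^{b+a_i/\alpha}),\qquad \epsilon=\nu^{1/p-1}\big(\nu+\kappa(t+\theta)\big),\qquad r=\nu b+\tfrac12 .$$

*A solution $\mathcal I$ exists.* Let $\Delta$ cancel the diagonal entries of $H$ indexed by $\mathcal I$. Then

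$$\|\Delta\|_p^p=\nu+p\kappa t+O(\kappa^2\alpha^2)\le\nu+p\kappa(t+\theta)\le\epsilon^p .$$

Therefore

$$C^{(p)}(W)\le\sum_{i\notin\mathcal I}\log\big(1+e^{b+a_i/\alpha}(1+\kappa a_i)^2\big)\le r+O(\kappa\alpha). \tag{19}$$

*No solution exists.* Let $\|\Delta\|_p\le\epsilon$, $X=H+\Delta$ and $f=\log\det(I+X^HWX)$. We show that

$$f\ge r+\frac1{5\alpha^2}-O\big(\nu(\kappa\alpha)^{1/p}\big). \tag{20}$$

We may assume that $f\le\nu b+1$. Let $x_1\ge\dots\ge x_{2\nu}$ be the singular values of $X$.

Mirsky's theorem [12, Sec. 7.4] bounds the $\ell_p$ distance between the ordered singular values of $X$ and $H$ by $\|X-H\|_p$. Since $H\succeq I$,

$$\sum_j(1-x_j)_+^p\le\epsilon^p=\nu+O(\kappa\alpha)\le\nu+\tfrac12. \tag{21}$$

As $(\nu+1)(1-c)^p\ge\nu+\frac12$, this forces $x_\nu\ge c$.

On the other hand, $\sum_j\log(1+e^bx_j^2)\le f\le\nu b+1$, and the first $\nu$ terms sum to at least $\nu b+2\nu\log c$. Hence $x_j\le\xi$ for $j>\nu$. Substituting this in (21) gives

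$$x_j\ge1-O\big((\kappa\alpha)^{1/p}\big),\qquad j\le\nu. \tag{22}$$

Let $U_1$ and $U_2$ contain the first and the last $\nu$ left singular vectors of $X$. By Hölder's inequality,

$$\nu+\kappa\operatorname{tr}(U_2^HDU_2)-\nu\xi\le|\operatorname{tr}U_2^H\Delta U_2|\le\nu^{1-1/p}\epsilon=\nu+\kappa(t+\theta).$$

Thus $\operatorname{tr}(U_1^HDU_1)\ge t-2\theta$.

The determinant of a matrix $\succeq I$ is at least that of any of its compressions. Compressing $I+X^HWX$ to the first $\nu$ right singular vectors of $X$, we get

$$f\ge2\sum_{j\le\nu}\log x_j+\log\det(U_1^HWU_1). \tag{23}$$

For $|\mathcal I|=\nu$, let $\pi_{\mathcal I}$ be the squared modulus of the minor of $U_1$ with rows $\mathcal I$. The Cauchy–Binet formula gives

$$\det(U_1^He^{sD}U_1)=\sum_{\mathcal I}\pi_{\mathcal I}e^{sa(\mathcal I)}.$$

Its value and derivative at $s=0$ show that $\pi$ is a probability distribution under which $a(\mathcal I)$ has mean $\operatorname{tr}(U_1^HDU_1)$.

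Put $u_{\mathcal I}=(a(\mathcal I)-t)/\alpha$. Since there is no solution, $1/\alpha\le|u_{\mathcal I}|\le1/2$. Using $e^u\ge1+u+u^2/3$ for $|u|\le1$, we obtain

$$e^{-r}\det(U_1^HWU_1)=\sum_{\mathcal I}\pi_{\mathcal I}e^{u_{\mathcal I}}\ge1-\frac{2\theta}\alpha+\frac1{3\alpha^2}=1+\frac1{4\alpha^2}.$$

Together with (22) and (23), this proves (20).

Choose $\kappa$ so that the error terms in (19) and (20) are at most $1/(20\alpha^2)$. The two cases are then separated by $1/(10\alpha^2)$. The value $C^{(p)}(W)$ has moderate Lipschitz constants in $W$ and $\epsilon$, so rounding these to polynomially many bits preserves half of the gap. This proves 1).

For 2), let the $K=N$ primary channels be the coordinate vectors, with $\epsilon_k'=0$, $\eta_k=W_{kk}$ and $P=\operatorname{tr}W$. The function $C^{(p)}$ is concave and nondecreasing. Since $H$ is diagonal, it is also invariant under conjugation by diagonal sign matrices. Averaging over these matrices shows that every $W'\in\mathcal W$ satisfies

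$$C^{(p)}(W')\le C^{(p)}(\operatorname{diag}W')\le C^{(p)}(W).$$

The optimum in 2) therefore equals the value in 1). ■

### F. Proof of Theorem 4.2

*Converse.* The class (10) contains (1). Consider a code of rate $\rho$, length $\ell$, worst-case error probability $e_\ell$ and average second-moment matrix $W\in\mathcal W$. Apply Fano's inequality and the Gaussian maximum-entropy bound to each $m$ and each linear error. This gives

$$(1-e_\ell)\rho-1/\ell\le\min_mC_m(W)\le C^\star .$$

*Gaussian inputs.* Fix a receiver and a map $\varphi$, and let $x\sim\mathcal{CN}(0,W)$. We claim that

$$I(x;y)\ge C_m(W). \tag{24}$$

Write $x=W^{1/2}x_0$, and stack $z$ and $x_0$ into a standard complex Gaussian vector $g$. Then

$$y=A^Hg+R^H\varphi(F^Hg).$$

By Theorem 3.4, there is a $B$ with $B^HB=I$ and $d(B)=C_m(W)$. Decompose $g=Bu+g_\perp$, where $u\sim\mathcal{CN}(0,I_n)$ is independent of $g_\perp$. For fixed $g_\perp$, we have $y=\Psi(u)$ with

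$$\Psi(u)=\Phi^Hu+R^H\varphi(F^HBu+c_1)+c_2$$

for constant vectors $c_1,c_2$.

The Lipschitz map $\Psi$ is injective. Indeed, suppose $\Psi(u)=\Psi(u')$, and let $e$ be the difference of the two values of $\varphi$. Then $F^HB(u-u')=-S^He$, so $\|e\|\le\|S\|\,\|e\|$. Since $\|S\|<1$, we get $e=0$ and hence $u=u'$.

By Rademacher's theorem, $u\mapsto\varphi(F^HBu+c_1)$ is differentiable almost everywhere. The Lipschitz bound shows that its derivative has the form $\Omega F^HB$, with $\Omega$ a real-linear contraction. The real Jacobian of $\Psi$ therefore has modulus

$$|\det\Phi|^2\,|{\det}_{\mathbb R}(I+S^H\Omega)|\ge|\det\Phi|^2\det(I-\Lambda)^2=e^{d(B)}.$$

Here we used (12) over the reals, where each singular value of $S$ occurs twice.

The change-of-variables formula for injective Lipschitz maps [15, Ch. 3] now gives

$$h(y)\ge h(y\mid g_\perp)\ge h(u)+d(B).$$

Since $h(u)=h(z)$ and $I(x;y)=h(y)-h(z)$, this proves (24).

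*Achievability.* By scaling and continuity, it suffices to treat a $W$ that satisfies the power and interference constraints strictly. Let $x_j$ be finitely supported random vectors, independent of the noise, that converge to $x\sim\mathcal{CN}(0,W)$ almost surely and in mean square. Let $q_j$ be finite quantizers that converge to the identity uniformly on bounded sets. Write $y_j^\varphi$ for the output of (10) with input $x_j$. We claim that, for each $m$,

$$\liminf_{j\to\infty}\ \inf_\varphi I\big(x_j;q_j(y_j^\varphi)\big)\ge C_m(W). \tag{25}$$

Take nearly minimizing maps $\varphi_j$ along a subsequence that attains the lower limit. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to an admissible map $\varphi$. The pairs $(x_j,q_j(y_j^{\varphi_j}))$ then converge almost surely to the input and output of (10) for this map. Mutual information is lower semicontinuous under weak convergence [16], so (25) follows from (24).

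For fixed $j$, the quantized channels of all receivers form a family of discrete memoryless channels on common finite alphabets. The universal coding theorem [17, Ch. 10] provides codes at every rate below the infimum of their mutual informations. Their error probability tends to zero uniformly over the family, and all codewords have one composition, which tends to the law of $x_j$. For large $j$ and large block length these codes are admissible, because the constraints on $W$ are strict. Every rate below $\min_mC_m(W)$ is therefore achievable. ■

## References

[1] Y. Huang, Q. Li, W.-K. Ma, and S. Zhang, "Robust multicast beamforming for spectrum sharing-based cognitive radios," *IEEE Trans. Signal Process.*, vol. 60, no. 1, 2012.

[2] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, no. 6, 2006.

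[3] K. T. Phan, S. A. Vorobyov, N. D. Sidiropoulos, and C. Tellambura, "Spectrum sharing in wireless networks via QoS-aware secondary multicast beamforming," *IEEE Trans. Signal Process.*, vol. 57, no. 6, 2009.

[4] W. L. Root and P. P. Varaiya, "Capacity of classes of Gaussian channels," *SIAM J. Appl. Math.*, vol. 16, no. 6, 1968.

[5] S. Loyka and C. D. Charalambous, "On the compound capacity of a class of MIMO channels subject to normed uncertainty," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

[6] S. Loyka and C. D. Charalambous, "Novel matrix singular value inequalities and their applications to uncertain MIMO channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[7] Y. Sun, C. E. Koksal, and N. B. Shroff, "Capacity of compound MIMO Gaussian channels with additive uncertainty," arXiv:1208.4656, 2012.

[8] J. Wang, M. Bengtsson, B. Ottersten, and D. P. Palomar, "Robust MIMO precoding for several classes of channel uncertainty," *IEEE Trans. Signal Process.*, vol. 61, no. 12, 2013.

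[9] J. Jose, N. Prasad, M. Khojastepour, and S. Rangarajan, "On robust weighted-sum rate maximization in MIMO interference networks," in *Proc. IEEE ICC*, 2011.

[10] D. Hinrichsen and A. J. Pritchard, "Stability radius for structured perturbations and the algebraic Riccati equation," *Systems Control Lett.*, vol. 8, 1986.

[11] M. G. Krein and Yu. L. Shmul'yan, "On linear-fractional transformations with operator coefficients," *Amer. Math. Soc. Transl. Ser. 2*, vol. 103, 1974.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[16] E. C. Posner, "Random coding strategies for minimum entropy," *IEEE Trans. Inf. Theory*, vol. 21, no. 4, 1975.

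[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.
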